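\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{On the Exact Tolerance of Gradient Methods\\ to Relative Perturbations in the Backward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization when the vector backpropagated across one boundary of a chain of operators suffers an arbitrary error of relative size $\alpha<1$, as under Top-$k$ compression. The part of the chain before the boundary is linear in the weights, and its Gram matrix has condition number $\kappa_1$. The part after it is strongly convex with condition number $\kappa_2$. Put $\sin\varphi=\alpha$ and $\sin\theta_i=(\kappa_i-1)/(\kappa_i+1)$. We find two exact thresholds. Gradient descent with small steps converges on all such problems if and only if $\cos\varphi>\sin\theta_1\sin\theta_2$. Some optimizer that observes only losses and perturbed weight gradients converges at a dimension-free rate if and only if $\varphi+\theta_1+\theta_2<\pi$. The second threshold is attained by an explicit method that pulls the iterate toward its own moving averages. It converges linearly in a range where gradient descent diverges for every step size, with or without heavy-ball momentum. Beyond this threshold, every such optimizer, even a randomized one, needs $\Omega(d^{1/3})$ passes in dimension $d$.
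\end{abstract}

\section{Introduction}
We consider the composite problem of Kong, Zhang and Yuan~\cite{kzy}, with its operators grouped into those before and those after one boundary:
\begin{equation}\label{problem}
\min_{w\in\R^d}\ \ell(w):=g(y),\qquad\text{s.t.}\quad y=Aw\in\R^n .
\end{equation}
Here $y$ is the intermediate output, $A$ has full row rank, and $g$ is smooth and strongly convex. The backward pass computes the intermediate gradient $v=\nabla g(y)$, sends it across the boundary, and forms the weight gradient $u=A^\top v$. We ask how much of $v$ may be lost on the way.

\subsection{Motivating Examples}
In the following examples the error in $v$ may be biased, but it is at most $\alpha\|v\|$ for some $\alpha<1$.

\textbf{Example 1: Sparsified backpropagation.} Keeping the $k$ entries of $v$ of largest magnitude saves computation~\cite{meprop} and communication~\cite{clapping}. This Top-$k$ rule has $\alpha^2=1-k/n$. Appendix~A.3 of~\cite{kzy} gives an instance of~\eqref{problem} on which Top-1 fails at a particular step size.

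\textbf{Example 2: Floating-point rounding.} Rounding $v$ to $b$ significant bits has $\alpha\le2^{-b}$, barring underflow and overflow.

\subsection{SGD with a Relatively Perturbed Backward Pass}
The iteration under study is
\begin{subequations}\label{sgd}
\begin{alignat}{2}
&\text{(Forward)}\quad&&y^{(t)}=Aw^{(t)},\qquad v^{(t)}=\nabla g(y^{(t)}),\\
&\text{(Backward)}\quad&&\tilde v^{(t)}=v^{(t)}+\varepsilon^{(t)},\qquad\|\varepsilon^{(t)}\|\le\alpha\|v^{(t)}\|,\\
&\text{(Gradient)}\quad&&\tilde u^{(t)}=A^\top\tilde v^{(t)},\\
&\text{(Update)}\quad&&w^{(t+1)}=w^{(t)}-\gamma(\tilde u^{(t)}+\xi^{(t)}),\label{update}
\end{alignat}
\end{subequations}
where $\xi^{(t)}$ is additive sampling noise. We also allow~\eqref{update} to be replaced by other rules. An \emph{optimizer} is any possibly randomized procedure that chooses points $w$ and receives $\tilde u$ and $\ell(w)$ at each of them. Each such call is a \emph{pass}. Momentum methods, Adam and quasi-Newton methods with line search are all optimizers in this sense.

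\subsection{Open Questions, Theoretical Challenges, and Contributions}
\subsubsection{Open questions}
Under the Polyak--\L{}ojasiewicz condition, Corollary~1 of~\cite{kzy} retains the error-free rate over $T$ steps if the conditional mean of every backward perturbation is $\tilde{\mathcal O}(T^{-1/2})$. The examples above do not meet this condition. This leaves three questions.
\begin{itemize}
\item[\textbf{Q1.}] \textbf{(Tolerance)} For which $\alpha$ does~\eqref{sgd} converge once the step size is small enough?
\item[\textbf{Q2.}] \textbf{(Improvement)} Can another optimizer tolerate more, using the same perturbed gradients?
\item[\textbf{Q3.}] \textbf{(Limit)} At which $\alpha$ do all optimizers fail?
\end{itemize}

\subsubsection{Theoretical challenges}
The angle between $\tilde v$ and $v$ is acute, but multiplication by $A^\top$ can make it obtuse. In part of the range where gradient descent converges, neither the loss nor the distance to the solution need decrease. For larger $\alpha$, the perturbed gradient field can have eigenvalues with negative real part, so that the solution repels gradient descent. A better optimizer must overcome this without knowing $A$, although $g$ is not quadratic and the errors may change arbitrarily between passes.

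\subsubsection{Contributions}
Let $\kappa_1$ and $\kappa_2$ bound the condition numbers of $AA^\top$ and $g$. Define $\varphi,\theta_1,\theta_2\in[0,\pi/2)$ by
\[
\sin\varphi=\alpha,\qquad s_i:=\sin\theta_i=\frac{\kappa_i-1}{\kappa_i+1},\qquad c_i:=\cos\theta_i=\frac{2\sqrt{\kappa_i}}{\kappa_i+1},
\]
and put
\begin{equation}\label{thresholds}
\alpha_{\rm GD}:=\sqrt{1-s_1^2s_2^2},\qquad
\alpha_*:=\sin\varphi_*,\qquad\varphi_*:=\min\{\pi/2,\ \pi-\theta_1-\theta_2\}.
\end{equation}
\begin{itemize}
\item[\textbf{C1.}] SGD keeps its error-free order of convergence if $\alpha<\alpha_{\rm GD}$. If $\alpha\ge\alpha_{\rm GD}$, it can fail for every step-size schedule (Theorems~\ref{thm:gd} and~\ref{thm:gdlow}). This answers Q1.
\item[\textbf{C2.}] An explicit optimizer converges linearly for every $\alpha<\alpha_*$ (Theorem~\ref{thm:anchor}). For fixed $\alpha/\alpha_*$, it stores a bounded number of vectors, and its iteration count is dimension-free and polynomial in $\kappa_1\kappa_2$. Since $\alpha_*>\alpha_{\rm GD}$ whenever $\kappa_1,\kappa_2>1$, this answers Q2.
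\item[\textbf{C3.}] If $\alpha\ge\alpha_*$, no optimizer has a dimension-free guarantee (Theorem~\ref{thm:low}). This answers Q3.
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:rel} and~\ref{sec:pre} contain related work and preliminaries. Section~\ref{sec:prop} examines a single backward pass. Section~\ref{sec:gd} treats SGD, Section~\ref{sec:all} treats arbitrary optimizers, and Section~\ref{sec:con} lists what remains open.

\section{Related Works}\label{sec:rel}
\textbf{Relatively inexact gradients.} Gradient descent tolerates any relative error below one in the \emph{weight} gradient~\cite{polyak,lrp,dgt}, including contractive compression~\cite{bez}. In~\eqref{sgd} this error can be as large as $\alpha\sqrt{\kappa_1}$, so those results require $\alpha<\kappa_1^{-1/2}$. The Kantorovich inequality says that a positive definite matrix of condition number $\kappa_i$ turns a vector by at most $\theta_i$, its operator angle~\cite{gus}. It shows that small steps decrease the loss when $\alpha<c_1$, and the distance to the solution when $\alpha<c_2$. The exact value $\alpha_{\rm GD}=(c_1^2+c_2^2-c_1^2c_2^2)^{1/2}$ exceeds both when $\kappa_1,\kappa_2>1$. The condition $\theta_1+\theta_2\le\pi/2$, under which $\alpha_*=1$, also governs positivity of symmetrized products of two matrices~\cite{strang,gus}.

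\textbf{Compressed backpropagation.} The closest work is~\cite{kzy}, from which we take the model. Bakong et al.~\cite{bakong} analyze unbiased approximations of the backward pass. Ramasinghe et al.~\cite{mesh} discuss the bias of Top-$k$ at pipeline boundaries. AQ-SGD~\cite{aq} and Clapping~\cite{clapping} use error feedback, which changes the vector being compressed. We leave the perturbation as it is and change only the update. To our knowledge, neither threshold in~\eqref{thresholds} has appeared before.

\textbf{Robust control and iterative solvers.} Our second convergence proof uses the multipliers of Zames and Falb~\cite{zf}, which Lessard, Recht and Packard~\cite{lrp} brought into optimization. Shaping a linear filter to suit a prescribed set of eigenvalues is classical in margin problems~\cite{kt} and semi-iterative methods~\cite{env}. Lookahead~\cite{look} couples the iterate to one slow average. Our lower bound uses the cyclic shift on which GMRES stagnates~\cite{nrt}, and a random-rotation argument in the spirit of the block Krylov reduction of~\cite{chewi}.

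\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $K:=AA^\top$, $\ell^*:=\min\ell$ and $\Delta_0:=\ell(w^{(0)})-\ell^*$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $x^{\mathsf H}$ is the conjugate transpose. Sequences vanish at negative times. For a sequence $x$, we put $\hat x(\zeta):=\sum_tx^{(t)}\zeta^t$ and $\|x\|_2^2:=\sum_t\|x^{(t)}\|^2$. The symbol $\int$ denotes the average over $|\zeta|=1$, so that $\|\hat x\|_2^2:=\int\|\hat x\|^2=\|x\|_2^2$.

\subsection{Assumptions}
\begin{assumption}[\sc Conditioning]\label{a1}
The matrix $K$ is positive definite with condition number at most $\kappa_1$. The function $g$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $L/\mu=\kappa_2$.
\end{assumption}
\begin{assumption}[\sc Relative perturbation]\label{a2}
In every pass $\|\varepsilon\|\le\alpha\|v\|$, where $0\le\alpha<1$. The perturbations are otherwise arbitrary.
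\end{assumption}
\begin{assumption}[\sc Stochasticity]\label{a3}
Conditionally on the past, $\E_t[\xi^{(t)}]=0$ and $\E_t\|\xi^{(t)}\|^2\le\sigma^2$.
\end{assumption}
Sampling noise enters only Theorem~\ref{thm:gd}. Everywhere else $\xi^{(t)}=0$.

After rescaling $g$ and $w$, we may assume
\begin{equation}\label{norm}
\mu=1-s_2,\qquad L=1+s_2,\qquad(1-s_1)I\preceq K^{-1}\preceq(1+s_1)I .
\end{equation}
All algorithm parameters are stated in these units. Then $\mu L=c_2^2$, $1/\mu\le\kappa_2$ and $\|K\|_{\rm op}\le\kappa_1$. In the convergence proofs we also translate so that $g(0)=0$ and $\nabla g(0)=0$. In particular, $\mu\|y\|\le\|v\|$.

The following inequality is standard; see~\cite{lrp}.
\begin{lemma}\label{lem:zf}
Let $p(y):=\nabla g(y)-\mu y$ and $q(y):=Ly-\nabla g(y)$. There is a function $F\ge0$ with $F(0)=0$ such that
\[
\langle p(y),q(y)-q(y')\rangle\ge F(y)-F(y')\qquad\text{for all }y,y'.
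\]
\end{lemma}
\begin{proof}
The function $f=g-\frac\mu2\|\cdot\|^2$ is convex, and its gradient $p$ is $D$-Lipschitz with $D=L-\mu$. By~\cite[Theorem~2.1.5]{nes},
\[
D\big[f(y')-f(y)-\langle p(y),y'-y\rangle\big]\ge\tfrac12\|p(y')-p(y)\|^2 .
\]
Since $q(y)=Dy-p(y)$, this is the claim with $F=Df-\frac12\|p\|^2$. Taking $y=0$ gives $F\ge0$.
\end{proof}

\section{Error Propagation Analysis}\label{sec:prop}
A step along $-\tilde u$ moves $y$ along $-K\tilde v$. We therefore look for a potential $V$ such that $K\nabla V$ is close to $v$.

\begin{lemma}\label{lem:V}
Under Assumption~\ref{a1}, the function
\[
V(y):=c_1^2\,g(y)+\tfrac12c_2^2\,y^\top(K^{-1}-c_1^2I)y
\]
satisfies, for all $y\in\R^n$ and $x\in\R^d$, with $v=\nabla g(y)$,
\begin{gather}
\|K\nabla V(y)-v\|\le s_1s_2\|v\|,\label{product}\\
\kappa_1^{-2}g\le V\le5g,\qquad V(y+Ax)\le V(y)+\langle\nabla V(y),Ax\rangle+2\|x\|^2.\label{Vbounds}
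\end{gather}
\end{lemma}
\begin{proof}
Direct expansion gives the factorization
\[
v-K\nabla V(y)=(I-c_1^2K)(v-c_2^2y).
\]
By~\eqref{norm}, $\|I-c_1^2K\|_{\rm op}\le s_1$. Lemma~\ref{lem:zf} with $y'=0$ gives
$s_2^2\|v\|^2-\|v-c_2^2y\|^2=c_2^2\langle p(y),q(y)\rangle\ge0$. This proves~\eqref{product}.

Next, $-s_1(1-s_1)I\preceq K^{-1}-c_1^2I\preceq2I$ and $\frac12c_2^2\|y\|^2\le(1+s_2)g(y)$. Hence
\[
5g\ge V\ge(1-s_1)(1-s_1s_2)g\ge\kappa_1^{-2}g .
\]
Finally, the first-order Taylor remainder of $V$ in a direction $z$ is at most
\[
\tfrac12c_1^2(L-c_2^2)\|z\|^2+\tfrac12c_2^2z^\top K^{-1}z\le\tfrac12(1+s_2)^2z^\top K^{-1}z,
\]
because $c_1^2I\preceq2K^{-1}$. For $z=Ax$ we have $z^\top K^{-1}z\le\|x\|^2$.
\end{proof}

The next lemma works in the opposite direction. It shows when a perturbation can make the gradient field act as a prescribed orthogonal map on a subspace.

\begin{lemma}\label{lem:rot}
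Let $S\in\R^{m\times m}$ be orthogonal, and suppose that
\begin{equation}\label{Scond}
s_1s_2+c_1c_2\langle x,Sx\rangle\ge\cos\varphi\qquad\text{for all unit vectors }x.
\end{equation}
For any $w^*\in\R^{2m}$ there is a quadratic instance of Assumptions~\ref{a1} and~\ref{a2}, with $n=d=2m$ and minimizer $w^*$, in which $\tilde u=B(w-w^*)$. The matrix $B$ does not depend on $w^*$, and $B\iota=\lambda\iota S$ for some $\lambda>0$ and some linear isometry $\iota:\R^m\to\R^{2m}$.
\end{lemma}
\begin{proof}
Define
\begin{equation}\label{KH}
K^{-1}=I+s_1\begin{pmatrix}-s_1I&c_1I\\c_1I&s_1I\end{pmatrix},\qquad
H=I+s_2\begin{pmatrix}-s_2I&c_2S^\top\\c_2S&s_2I\end{pmatrix}.
\end{equation}
Both block matrices are symmetric and orthogonal. Thus~\eqref{norm} holds for $A=K^{1/2}$ and $g(y)=\frac12(y-Aw^*)^\top H(y-Aw^*)$. When $y-Aw^*=(x,0)$, we have $v=c_2(c_2x,s_2Sx)$. At these points set
\[
\tilde v:=c_2\cos\varphi\,(c_1Sx,s_1Sx).
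\]
By~\eqref{Scond},
\[
\|\tilde v-v\|^2=c_2^2\Big[(1+\cos^2\varphi)\|x\|^2-2\cos\varphi\,\big(s_1s_2\|x\|^2+c_1c_2\langle x,Sx\rangle\big)\Big]\le\alpha^2\|v\|^2 .
\]
Extend the linear map $v\mapsto\tilde v-v$ by zero on the orthogonal complement of its domain. This gives a matrix $E$ with $\|E\|_{\rm op}\le\alpha$. Take $\varepsilon=Ev$ and $B=A^\top(I+E)HA$.

Since $K^{-1}(x,0)=c_1(c_1x,s_1x)$, the map $\iota x:=A^{-1}(x,0)/c_1$ is an isometry. Moreover, $\tilde v=\lambda K^{-1}(Sx,0)$ with $\lambda=c_2\cos\varphi/c_1$. Therefore $A^\top\tilde v=\lambda A^{-1}(Sx,0)$, which is $B\iota=\lambda\iota S$.
\end{proof}

Condition~\eqref{Scond} allows a rotation by a right angle exactly when $\alpha\ge\alpha_{\rm GD}$. It allows every orthogonal matrix exactly when $\alpha\ge\alpha_*$.

\section{Convergence of SGD with Relative Backward Perturbations}\label{sec:gd}
\begin{theorem}\label{thm:gd}
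Suppose Assumptions~\ref{a1}--\ref{a3} hold and $\alpha<\alpha_{\rm GD}$. Put $\Gamma=1-s_1s_2/\cos\varphi>0$ and $\nu=\Gamma\cos^2\varphi/(5\kappa_2)$. If $0<\gamma\le\Gamma/(8\kappa_1)$, then~\eqref{sgd} satisfies
\[
\E\big[\ell(w^{(T)})-\ell^*\big]\le\kappa_1^2\Big[5(1-\gamma\nu)^T\Delta_0+\frac{4\gamma\sigma^2}{\nu}\Big].
\]
\end{theorem}
\begin{proof}
Assumption~\ref{a2} gives $2\langle v,\tilde v\rangle\ge\|\tilde v\|^2+\cos^2\varphi\|v\|^2\ge2\cos\varphi\|v\|\|\tilde v\|$. Together with~\eqref{product}, this yields
\[
\langle K\nabla V,\tilde v\rangle\ge\langle v,\tilde v\rangle-s_1s_2\|v\|\|\tilde v\|
\ge\Gamma\langle v,\tilde v\rangle\ge\tfrac\Gamma2\big(\|\tilde v\|^2+\cos^2\varphi\|v\|^2\big).
\]
Apply~\eqref{Vbounds} with $x=-\gamma(\tilde u^{(t)}+\xi^{(t)})$, and use $\|\tilde u\|^2\le\kappa_1\|\tilde v\|^2$. We obtain
\[
\E_tV(y^{(t+1)})\le V(y^{(t)})-\Big(\frac{\gamma\Gamma}2-4\gamma^2\kappa_1\Big)\E_t\|\tilde v^{(t)}\|^2-\frac{\gamma\Gamma\cos^2\varphi}2\|v^{(t)}\|^2+4\gamma^2\sigma^2 .
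\]
The expression in parentheses is nonnegative, and $\|v\|^2\ge2\mu g\ge2V/(5\kappa_2)$. Hence $\E_tV(y^{(t+1)})\le(1-\gamma\nu)V(y^{(t)})+4\gamma^2\sigma^2$. Iterating and using~\eqref{Vbounds} completes the proof.
\end{proof}

For large $T$, the choice $\gamma=\ln T/(\nu T)$ gives the rate $\mathcal O(\ln T/T)$. When $\sigma=0$, the largest permitted step contracts $V$ by the factor $1-(\cos\varphi-s_1s_2)^2/(40\kappa_1\kappa_2)$.

\begin{theorem}\label{thm:gdlow}
If $\alpha_{\rm GD}\le\alpha<1$, there are a quadratic instance of Assumptions~\ref{a1} and~\ref{a2} with $d=4$, a starting point $w^{(0)}\ne w^*$ and a number $\lambda>0$ such that, for any step sizes $\gamma_t$,
\[
\|w^{(T)}-w^*\|^2=\|w^{(0)}-w^*\|^2\prod_{t<T}(1+\gamma_t^2\lambda^2).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rot} to the rotation $S$ of $\R^2$ by $\pi/2$, and start at $w^*+\iota x^{(0)}$. Then $w^{(t)}=w^*+\iota x^{(t)}$ with $x^{(t+1)}=(I-\gamma_t\lambda S)x^{(t)}$, and $Sx^{(t)}\perp x^{(t)}$.
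\end{proof}

Heavy-ball momentum also diverges on this instance; see Appendix~\ref{app:mom}.

\begin{remark}
In the Top-1 example of~\cite[Appendix~A.3]{kzy}, the second-layer weights remain zero and $g(y)=\frac12\|y\|^2$. Thus $\kappa_2=1$ and $\alpha_{\rm GD}=1$, and gradient descent converges on that example once its step size is reduced. A failure at all step sizes requires both $\kappa_1>1$ and $\kappa_2>1$.
\end{remark}

\begin{remark}\label{rem:nonlin}
The potential also applies to a nonlinear first stage $y=f(w)$ of any depth, as long as $\|Df\,Df^\top-K\|_{\rm op}\le\delta$ along the trajectory. Since $\|\nabla V\|\le5\|v\|$, the flow $\dot w=-Df(w)^\top\tilde v$ satisfies $\dot V\le-(\cos\varphi-s_1s_2-5\delta)\|v\|\|\tilde v\|$. As $\|\tilde v\|\ge(1-\alpha)\|v\|$, the loss gap decays exponentially if $\cos\varphi>s_1s_2+5\delta$.
\end{remark}

\section{Convergence Conditions for Arbitrary Optimizers}\label{sec:all}
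\subsection{Convergence with Moving-Average Anchors}
We keep $J$ moving averages $\bar w_j$, all initialized at $w^{(0)}$, and replace~\eqref{update} by
\begin{subequations}\label{anchor}
\begin{alignat}{2}
&\text{(Average)}\quad&&\bar w_j^{(t+1)}=(1-\omega_j)\bar w_j^{(t)}+\omega_jw^{(t)},\qquad\omega_j=\gamma h2^{-j},\quad j=1,\dots,J,\\
&\text{(Update)}\quad&&w^{(t+1)}=\frac{w^{(t)}-\gamma\tilde u^{(t)}+\gamma h\sum_{j=1}^J\bar w_j^{(t+1)}}{1+\gamma hJ}.
\end{alignat}
\end{subequations}
Here $\gamma,h>0$ and $\gamma h\le1$. Each iteration uses one pass and no loss values, and $J=0$ is gradient descent. Given a relative margin $\rho\in(0,1]$, we choose
\begin{equation}\label{param}
\eta=\frac\rho8,\qquad\gamma=\frac{\eta\alpha_*}{\kappa_1},\qquad h=\frac{\eta^2}{203},\qquad J=\Big\lceil\frac4{h\eta}\Big\rceil .
\end{equation}
With $r_j=1-\omega_j$, define
\[
\psi_j(\zeta):=\frac{1-\zeta}{1-r_j\zeta},\qquad
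\Lambda(\zeta):=\frac{1-\zeta}\gamma+h\sum_{j=1}^J\psi_j(\zeta),\qquad M:=\frac\Lambda{1+\Lambda}.
\]
Up to initial conditions, \eqref{anchor} reads $\Lambda\hat w+\zeta\hat{\tilde u}=0$. For gradient descent with small steps, the curve $\Lambda(\zeta)$, $|\zeta|=1$, leaves the origin along the imaginary axis. The averages make it follow the positive real axis, except where it is very small or very large.

\begin{lemma}\label{lem:filter}
The following statements hold under~\eqref{param}.
\begin{enumerate}
\item[(i)] If $|\zeta|\le1$, then $|1-\zeta|\le\gamma|\Lambda|$, and $\Lambda+\lambda\zeta\ne0$ for every $\lambda\in(0,2/\gamma)$.
\item[(ii)] We have $1-M=\sum_{i\ge0}\pi_i\zeta^i$ with $\pi_i\ge0$ and $\sum_i\pi_i=1$.
\item[(iii)] If $|\zeta|=1$ and $\zeta\ne1$, then $\re\Lambda>0$, $|\im M|\le\eta$, and at least one of the following holds:
\[
\text{\rm(a) }\re(1/\Lambda)\ge1/\eta,\qquad\text{\rm(b) }\re\Lambda\ge1/\eta,\qquad\text{\rm(c) }|\im\Lambda|\le\eta|\Lambda| .
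\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\gamma\Lambda=(1-\zeta)Q$, where $Q=1+\gamma h\sum_j(1-r_j\zeta)^{-1}$ has real part at least $1$. This gives the first claim. A zero of $\Lambda+\lambda\zeta$ would have $\zeta\ne1$ and $Q=-\gamma\lambda\zeta/(1-\zeta)$. The right side has real part at most $\gamma\lambda/2<1$, which is impossible.

(ii) Both $1-\zeta$ and $\psi_j=1-\omega_j\zeta/(1-r_j\zeta)$ equal one minus the generating function of a probability distribution on the positive integers. Hence $\Lambda=\Lambda(0)(1-P)$ for another such function $P$. Expand $1-M=(1+\Lambda(0)-\Lambda(0)P)^{-1}$ as a geometric series in $P$.

(iii) Put $x=|1-\zeta|$. We have $|1-r_j\zeta|^2=\omega_j^2+r_jx^2$ and $r_j\ge\frac12$, so
\[
\re\psi_j=\frac{(1+r_j)x^2}{2(\omega_j^2+r_jx^2)}\ge\frac14\min\Big\{1,\frac{x^2}{\omega_j^2}\Big\},\qquad
|\im\psi_j|\le\min\Big\{\frac x{\omega_j},\frac{2\omega_j}x\Big\},\qquad|\psi_j|\le\frac x{\omega_j}.
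\]
Thus $\re\Lambda>0$, and summing two geometric series gives $\sum_j|\im\psi_j|\le6$. There are three cases.
\begin{itemize}
\item If $x\ge\gamma h$, then $\re\Lambda\ge hJ/4\ge1/\eta$.
\item If $\omega_J\le x<\gamma h$, then $|\im\Lambda|\le7h$ and $\re\Lambda\ge h/4$, so $|\Lambda|\le29\re\Lambda$. If (c) fails, then $|\Lambda|<7h/\eta$, and $\re(1/\Lambda)\ge1/(29|\Lambda|)\ge\eta/(203h)=1/\eta$.
\item If $x<\omega_J$, then $|\Lambda|\le2hx/\omega_J$ and $\re\Lambda\ge hx^2/(4\omega_J^2)$. Hence $\re(1/\Lambda)\ge1/(16h)\ge1/\eta$.
\end{itemize}
Finally, $|\im M|=|\im\Lambda|/|1+\Lambda|^2$ is at most each of $|\Lambda|$, $1/|\Lambda|$ and $|\im\Lambda|/|\Lambda|$. It is therefore at most $\eta$ under (a), (b) or (c).
\end{proof}

The threshold $\alpha_*$ enters through the following inequality at a single frequency.

\begin{lemma}\label{lem:freq}
Let $a=\alpha_*\sqrt{1-3\eta}$, and let $|\zeta|=1$, $\zeta\ne1$. For all $y,v\in\mathbb C^n$,
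\begin{equation}\label{freq}
\|v+\Lambda K^{-1}y\|^2\ge a^2\|v\|^2+a^2\Big[2\re(Mv^{\mathsf H}y)-(\re M)\big(\|v\|^2+c_2^2\|y\|^2\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Put $z=K^{-1}y$, $\bar a=\sqrt{1-a^2}$ and $m=a^2\re M>0$. The left side of~\eqref{freq} minus the right side equals
\[
(\bar a^2+m)\|v\|^2+2\re v^{\mathsf H}(\Lambda z-a^2My)+|\Lambda|^2\|z\|^2+mc_2^2\|y\|^2 .
\]
By minimizing over $v$, it suffices to prove
\begin{equation}\label{disc}
\|\Lambda z-a^2My\|^2\le(\bar a^2+m)\big(|\Lambda|^2\|z\|^2+mc_2^2\|y\|^2\big).
\end{equation}
Let $\Pi:=a^2\re(\overline\Lambda M)=|\Lambda|^2(a^2-m)=a^2|M|^2(1+\re\Lambda)>0$. The number $z^{\mathsf H}y$ is real, and~\eqref{norm} gives $2z^{\mathsf H}y\ge\|z\|^2+c_1^2\|y\|^2$. Hence the left side of~\eqref{disc} is at most
\[
(|\Lambda|^2-\Pi)\|z\|^2+(a^4|M|^2-c_1^2\Pi)\|y\|^2 .
\]
The coefficient of $\|z\|^2$ is exactly $(\bar a^2+m)|\Lambda|^2$, as in~\eqref{disc}. It remains to show that
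\[
a^4|M|^2-c_2^2m^2\le c_1^2\Pi+\bar a^2c_2^2m .
\]
Divide by $a^2|M|^2$, and put $\chi:=|\im M|/|M|=|\im\Lambda|/(|\Lambda||1+\Lambda|)$. Since $\re M/|M|^2=1+\re(1/\Lambda)$, the required inequality becomes
\begin{equation}\label{scalar}
a^2+a^2c_2^2\chi^2\le c_1^2+c_2^2+c_1^2\re\Lambda+\bar a^2c_2^2\re(1/\Lambda).
\end{equation}

From $\varphi_*+\theta_2\le\pi-\theta_1$ we get $\alpha_*s_2\le c_1+c_2\cos\varphi_*$. We square this and use $\cos\varphi_*\le\bar a$. We also have $\varphi_*\ge\pi/2-\theta_i$ for $i=1,2$. These facts give
\begin{equation}\label{astar}
\alpha_*^2\le c_1^2+c_2^2+2\bar ac_1c_2,\qquad\alpha_*\ge c_i\ge\kappa_i^{-1/2}.
\end{equation}
Thus~\eqref{scalar} follows once we show that
\[
c_2^2\chi^2+2\bar ac_1c_2\le3\eta\alpha_*^2+c_1^2\re\Lambda+\bar a^2c_2^2\re(1/\Lambda).
\]
We check the cases of Lemma~\ref{lem:filter}(iii), using $c_1,c_2\le\alpha_*$.
\begin{itemize}
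\item[(a)] Since $\bar a^2\ge3\eta$, we have $c_2^2\chi^2\le\bar a^2c_2^2/(2\eta)$. Also $2\bar ac_1c_2\le2\eta c_1^2+\bar a^2c_2^2/(2\eta)$.
\item[(b)] Here $\chi\le\eta$ and $2\bar ac_1c_2\le c_1^2/\eta+\eta c_2^2$.
\item[(c)] Here $\chi\le\eta$ and $\re\Lambda\cdot\re(1/\Lambda)\ge1-\eta^2$. The last two terms on the right therefore sum to at least $2\bar ac_1c_2-2\eta^2\alpha_*^2$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:anchor}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold with $\alpha\le(1-\rho)\alpha_*$. Then~\eqref{anchor}, with the parameters~\eqref{param}, satisfies
\[
\ell(w^{(T)})-\ell^*\le\kappa_2C\,(1-1/C)^T\Delta_0,\qquad C=2^{\mathcal O(\rho^{-3})}(\kappa_1\kappa_2)^3 .
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\bar y_j=A\bar w_j$ and $X_t=\max\{\|y^{(t)}\|,\|\bar y_1^{(t)}\|,\dots,\|\bar y_J^{(t)}\|\}$. We allow arbitrary initial averages and prove that $\sum_tX_t^2\le CX_0^2$. Multiplying~\eqref{anchor} by $K^{-1}A$ and taking generating functions gives
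\begin{equation}\label{loop}
\Lambda K^{-1}\hat y+\zeta\hat{\tilde v}=\hat b,
\end{equation}
where $b^{(0)}=(\gamma^{-1}+hJ)K^{-1}y^{(0)}$ and $b^{(t)}=h\sum_jr_j^tK^{-1}\bar y_j^{(0)}$ for $t\ge1$. In particular,
\begin{equation}\label{forcing}
\|b\|_2^2\le4\big[(\gamma^{-1}+hJ)^2+(hJ)^2/\omega_J\big]X_0^2\le2^{\mathcal O(J)}\gamma^{-2}X_0^2 .
\end{equation}

\emph{Step 1: a square-summable continuation.} Fix a time $\tau$. Continue the recursion with $\tilde v^{(t)}:=\mu y^{(t)}$ for $t\ge\tau$, and define $v^{(t)}:=\mu y^{(t)}$ for $t>\tau$. This preserves~\eqref{loop} and leaves $y^{(t)}$ and $v^{(t)}$ unchanged for $t\le\tau$. Now $(\Lambda K^{-1}+\mu\zeta I)\hat y$ equals $\hat b$ plus a polynomial. The matrix is invertible on the closed unit disc, by Lemma~\ref{lem:filter}(i) and $\gamma\mu\|K\|_{\rm op}<2$. Hence $\hat y$ is rational with no pole in that disc, and $y,v,\tilde v$ are square-summable. At all times, $\mu\|y^{(t)}\|\le\|v^{(t)}\|$ and $\|\tilde v^{(t)}\|\le2\|v^{(t)}\|$.

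\emph{Step 2: a lower bound.} Put $p=v-\mu y$ and $q=Ly-v$. Since $p^{(t)}=0$ for $t>\tau$, Parseval's identity and Lemmas~\ref{lem:filter}(ii) and~\ref{lem:zf} give
\[
\int\re(M\hat p^{\mathsf H}\hat q)=\sum_i\pi_i\sum_{t=0}^\tau\langle p^{(t)},q^{(t)}-q^{(t-i)}\rangle
\ge\sum_i\pi_i\sum_{t=0}^\tau\big[F(y^{(t)})-F(y^{(t-i)})\big]\ge0 .
\]
Using $L+\mu=2$ and $L\mu=c_2^2$, we find
\[
\re(M\hat p^{\mathsf H}\hat q)=2\re(M\hat v^{\mathsf H}\hat y)-(\re M)\big(\|\hat v\|^2+c_2^2\|\hat y\|^2\big)+2\mu(\im M)\im(\hat v^{\mathsf H}\hat y).
\]
The integral of the last term is at most $2\eta\mu\|v\|_2\|y\|_2\le2\eta\|v\|_2^2$. Integrating~\eqref{freq} therefore yields
\begin{equation}\label{lower}
\|\hat v+\Lambda K^{-1}\hat y\|_2\ge a\sqrt{1-2\eta}\,\|v\|_2\ge(1-3\eta)\alpha_*\|v\|_2 .
\end{equation}

\emph{Step 3: an upper bound.} By~\eqref{loop}, $\hat v+\Lambda K^{-1}\hat y=\hat e+\hat b$, where $e^{(t)}=v^{(t)}-\tilde v^{(t-1)}$. For every $t\ge0$,
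\[
\|e^{(t)}\|\le\alpha\|v^{(t-1)}\|+2\|y^{(t)}-y^{(t-1)}\|.
\]
For $t\le\tau$ this follows from Assumption~\ref{a2} and $L\le2$. For $t>\tau$ it holds because $e^{(t)}=\mu(y^{(t)}-y^{(t-1)})$. Lemma~\ref{lem:filter}(i) and~\eqref{loop} also give
\[
\|(1-\zeta)\hat y\|_2\le\gamma\kappa_1\|\Lambda K^{-1}\hat y\|_2\le\eta\alpha_*\big(2\|v\|_2+\|b\|_2\big).
\]
Since $\alpha\le(1-8\eta)\alpha_*$, we conclude that
\begin{equation}\label{upper}
\|\hat v+\Lambda K^{-1}\hat y\|_2\le(1-4\eta)\alpha_*\|v\|_2+2\|b\|_2 .
\end{equation}

\emph{Step 4: linear convergence.} Inequalities~\eqref{lower} and~\eqref{upper} imply $\|v\|_2\le2\|b\|_2/(\eta\alpha_*)$, uniformly in $\tau$. Let $\tau\to\infty$. By~\eqref{forcing} and~\eqref{astar}, the original trajectory satisfies
\[
\|y\|_2^2\le2^{\mathcal O(J)}\kappa_1^2\kappa_2^2\alpha_*^{-4}X_0^2\le2^{\mathcal O(J)}(\kappa_1\kappa_2)^3X_0^2 .
\]
Each average obeys $\|\bar y_j\|_2\le\|y\|_2+\omega_J^{-1/2}X_0$. Since $J=\mathcal O(\rho^{-3})$, we obtain $\sum_tX_t^2\le CX_0^2$ with $C$ as stated.

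The same bound applies from every starting time. Thus $\Sigma_t:=\sum_{s\ge t}X_s^2$ satisfies $\Sigma_{t+1}=\Sigma_t-X_t^2\le(1-1/C)\Sigma_t$, and so $X_T^2\le C(1-1/C)^TX_0^2$. Our initialization has $X_0=\|y^{(0)}\|$. The theorem follows from $\frac\mu2\|y\|^2\le g(y)\le\frac L2\|y\|^2$.
\end{proof}

\subsection{Non-convergence Beyond the Threshold}
\begin{theorem}\label{thm:low}
Suppose $\alpha_*\le\alpha<1$. Let $T\ge1$ and $n=d=8(T+1)^3$. For every optimizer that makes $T$ passes, there is a quadratic instance of Assumptions~\ref{a1} and~\ref{a2}, with $\|w^*\|=1$, on which its output satisfies
\[
\E\|w^{\rm out}-w^*\|^2\ge\frac12,\qquad\E\big[\ell(w^{\rm out})-\ell^*\big]\ge\frac{\ell(0)-\ell^*}{2\kappa_1\kappa_2}.
\]
\end{theorem}
\begin{proof}
The hypothesis says that $\cos\varphi\le s_1s_2-c_1c_2$. Lemma~\ref{lem:rot} therefore applies to the cyclic shift of $\R^m$ with $m=T+1$. It gives a matrix $B$ and orthonormal vectors $b_0,\dots,b_T\in\R^{2m}$ such that $Bb_j=\lambda b_{j+1}$ for $j<T$.

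Take the direct sum of $r=4m^2$ such instances, and identify $\R^d$ with the $2m\times r$ matrices. Choose the minimizer $W^*=b_0f^\top$, where $f\in\R^r$ is a unit vector. The perturbed gradient at $W$ is then $B(W-W^*)$. Now substitute $W=U^\top w$, where $U$ is a uniformly random orthogonal map of $\R^d$. This changes neither the Gram matrix nor $g$. The minimizer becomes $w^*=UW^*$.

We reveal information to the optimizer in stages. We shall construct independent standard Gaussian $2m\times r$ matrices $G_1,G_2,\dots$. Let $Y_t\subset\R^r$ be the span of the rows of $G_1,\dots,G_t$, and set
\[
Z_t:=\{W:\text{every row of $W$ lies in }Y_t\}+\operatorname{span}\{b_1f^\top,\dots,b_tf^\top\},\qquad Z_0=\{0\}.
\]
The history after $t$ passes includes the optimizer's random seed, $G_1,\dots,G_t$, and the restriction of $U$ to $Z_t$. We maintain that, given this history, $U$ is uniform among the orthogonal maps with that restriction.

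Let $w_t$ be the $t$-th query and $W_t=U^\top w_t$. Given the history, the component of $W_t$ in $Z_{t-1}^\perp$ has a known length and a uniformly distributed direction. Scale that direction by an independent chi variable with $\dim Z_{t-1}^\perp$ degrees of freedom, and add an independent standard Gaussian in $Z_{t-1}$. Call the result $G_t$. If the length is zero, draw $G_t$ afresh. In both cases $G_t$ is standard Gaussian and independent of the history, and
\begin{equation}\label{span}
W_t\in Z_{t-1}+\operatorname{span}\{G_t\}.
\end{equation}
Reveal $G_t$, which discloses $W_t$ and nothing more about $U$. Then reveal $U$ on $Z_t$. Each step conditions only on the action of $U$ on a known subspace, so conditional uniformity persists. Left multiplication by $B$ keeps rows in $Y_t$ and sends $b_jf^\top$ to $\lambda b_{j+1}f^\top$. Hence $B(W_t-W^*)\in Z_t$, and the perturbed gradient is determined by the new history. So is the loss, which is a fixed function of $W_t$.

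Treat the output as query $T+1$ and apply~\eqref{span} once more. Since $b_0$ is orthogonal to $b_1,\dots,b_T$, the row vector $b_0^\top W_{T+1}$ lies in $Y_{T+1}$. Therefore
\[
\|w^{\rm out}-w^*\|\ge\|b_0^\top W_{T+1}-f^\top\|\ge\operatorname{dist}(f,Y_{T+1}).
\]
The subspace $Y_{T+1}$ is uniformly distributed and has dimension $2m^2=r/2$. The expected squared distance from $f$ is thus $1/2$, and some fixed $U$ gives the first claim. The second follows because the Hessian $A^\top HA$ has condition number at most $\kappa_1\kappa_2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:low} concerns methods that see only weight gradients and losses. A method that knows $A$ can precondition so that $\kappa_1=1$, and then tolerates every $\alpha<1$.
\end{remark}

\begin{table}[h]
\centering
\caption{Admissible relative perturbation of the backward pass. The last two rows are exact.}\label{tab}
\begin{tabular}{llll}
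\toprule
Criterion&Condition&Threshold as $\kappa_1,\kappa_2\to\infty$&$\kappa_1=\kappa_2=9$\\\midrule
Relative error of $\tilde u$ below one&$\alpha\sqrt{\kappa_1}<1$&$\kappa_1^{-1/2}$&$0.33$\\
The loss decreases&$\varphi+\theta_1<\pi/2$&$2\kappa_1^{-1/2}$&$0.60$\\
SGD converges&$\cos\varphi>\sin\theta_1\sin\theta_2$&$2(\kappa_1^{-1}+\kappa_2^{-1})^{1/2}$&$0.77$\\
A dimension-free rate exists&$\varphi+\theta_1+\theta_2<\pi$&$2(\kappa_1^{-1/2}+\kappa_2^{-1/2})$&$0.96$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the conditions. Both exact thresholds have order $\min\{\kappa_1,\kappa_2\}^{-1/2}$, so the \emph{better} conditioned side of the boundary sets the tolerance. Every $\alpha<1$ admits a dimension-free rate exactly when $\theta_1+\theta_2\le\pi/2$, that is, when $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)\le2$.

\subsection{Convergence with Top-$k$ Compression}
For the method~\eqref{anchor}, the threshold remains exact when the perturbation is Top-$k$ itself.

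\begin{corollary}\label{cor:topk}
Let $\tilde v=\text{Top-}k(v)$, where $1\le k\le n$ and ties are broken by smallest index. The parameters of~\eqref{anchor} can be chosen so that it converges on every instance satisfying~\eqref{norm} if and only if
\[
\sqrt{k/n}>s_1s_2-c_1c_2 .
\]
Gradient descent with small steps suffices when $\sqrt{k/n}>s_1s_2$.
\end{corollary}
\begin{proof}
Top-$k$ satisfies Assumption~\ref{a2} with $\cos\varphi=\sqrt{k/n}$. Sufficiency follows from Theorems~\ref{thm:anchor} and~\ref{thm:gd}. Necessity is proved in Appendix~\ref{app:topk}.
\end{proof}

\section{Conclusion and Future Works}\label{sec:con}
For problem~\eqref{problem}, we determined exactly how much relative backward error SGD tolerates, and how much any optimizer tolerates at a dimension-free rate. Moving averages of the iterates close the gap between the two thresholds.

Several questions remain. The constant in Theorem~\ref{thm:anchor} is exponential in $\rho^{-3}$, so the parameters~\eqref{param} establish the threshold but are not a practical tuning. We treated one perturbed boundary, with trainable weights only before it and, apart from Remark~\ref{rem:nonlin}, a linear first stage. Finally, the threshold for plain gradient descent with Top-$k$ lies between the two bounds of Corollary~\ref{cor:topk}, and we have not determined it.

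\appendix
\section{Counterexamples}
\subsection{Non-convergence with Momentum}\label{app:mom}
In the instance of Theorem~\ref{thm:gdlow}, identify $\R^2$ with $\mathbb C$. The heavy-ball method with $\gamma>0$ and $\beta\in(0,1)$ becomes
\[
x^{(t+1)}=(1+\beta-\mathrm i\gamma\lambda)x^{(t)}-\beta x^{(t-1)},\qquad x^{(-1)}=x^{(0)}\ne0 .
\]
Suppose that both characteristic roots $z_1,z_2$ lie in the closed unit disc. Then
\[
1+\beta<|z_1+z_2|\le|z_1|+|z_2|\le1+|z_1z_2|=1+\beta,
\]
a contradiction. So one root lies outside the disc. Its mode is present in the solution unless the other root equals $1$, and $1$ is not a root. The iterates therefore diverge.

\subsection{Non-convergence with Top-$k$ at Every Step Size}\label{app:topk}
Suppose that $\cos\varphi=\sqrt{k/n}\le s_1s_2-c_1c_2$. Let $v_0=(1,\dots,1)^\top$ and $\tilde v_0=\text{Top-}k(v_0)$. The angle between $v_0$ and $-\tilde v_0$ is $\pi-\varphi\le\theta_1+\theta_2$. Hence their plane contains a unit vector $y_0$ within angle $\theta_2$ of $v_0$ and within angle $\theta_1$ of $-\tilde v_0$.

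As in~\eqref{KH}, the matrix
\[
I+\sin\theta\begin{pmatrix}-\sin\theta&\cos\theta\\\cos\theta&\sin\theta\end{pmatrix}
\]
has eigenvalues $1\pm\sin\theta$ and turns the first basis vector by $\theta$. Use such matrices in this plane, and the identity on its complement. We obtain $H$ and $K$ that satisfy~\eqref{norm}, with $Hy_0$ a positive multiple of $v_0$ and $K^{-1}y_0$ a positive multiple of $-\tilde v_0$.

Take $A=K^{1/2}$ and $g(y)=\frac12y^\top Hy$. At $y=xy_0$ with $x>0$, we have $-K\tilde v=\lambda y$ for a fixed $\lambda>0$. Start~\eqref{anchor} at $y^{(0)}=y_0$. By induction $y^{(t)}=x_ty_0$, where $x_{t+1}$ is a convex combination of $x_0,\dots,x_t$ plus a positive number. Thus $x_t\ge1$ for all $t$, for every choice of $\gamma$, $h$ and $J\ge0$. For example, Top-1 in dimension two fails at every step size on an instance with $\kappa_1=\kappa_2=26$.

\end{document}
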